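# Evidence Aggregation for Treatment Choice under Publication Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a planner must decide whether to adopt a policy, and that her only evidence consists of estimates from other populations that were published with unknown, result-dependent probabilities. How should she combine them, and how much does the selection cost her? We allow any system of bounds on ratios of publication probabilities that is compatible with the absence of selection. For every such system and every finite pool of studies, we determine the minimax regret over all decision rules up to a factor of 7.2. When the ratios are bounded, a non-randomized rule that adds one score per study attains this guarantee. For selection on two-sided significance the results are sharp. Such selection, however severe, can at most double the minimax regret, although it makes the minimax mean squared error infinite. Once the extrapolation bias of the nearest study exceeds about 0.23 standard errors, following the sign of that study is exactly minimax.

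## 1 Introduction

A policy maker who cannot run her own experiment has to rely on published ones. The chance that an estimate is published, however, depends on its sign and significance (Hedges, 1992; Andrews and Kasy, 2019). With a dozen studies at hand, she has little hope of estimating this dependence. What should she do with the evidence?

Ishihara and Kitagawa (2021; hereafter IK), following Manski (2004, 2020), treat evidence aggregation as a statistical decision problem. The planner observes Gaussian estimates $\hat\tau_1,\dots,\hat\tau_K$ of effects that lie within known distances of the effect $\tau_0$ in her target population. She chooses a treatment so as to minimize maximum welfare regret. IK find the best rule among those that follow the sign of a weighted average. They assume that publication is not selective, and they list publication bias among the questions left open. The survey of Opocher (2026, Section 4.1) raises the same question.

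We answer it for IK's bounded-variation parameter space. Each study has its own unknown publication probability $p(z)$, a function of its $z$-statistic. The planner knows only inequalities of the form $p(z)\le\Gamma(z,z')p(z')$. This covers monotonicity, symmetry, step functions, smoothness, bounds on the strength of selection, and any combination of these.

Our main result, Theorem 1, reduces the decision problem to one concave program per study. The program measures how much information about the sign of the effect survives the least favorable selection. Adding these measures over the studies yields a number $H$, and the minimax regret lies between $H/7.2$ and $H$. The constant does not depend on the number of studies, their precision, their distance from the target, or the restrictions on selection.

We then consider publication probabilities that increase with $|z|$ and are otherwise arbitrary. Here the minimax regret is at most twice its value without selection, and we characterize the designs in which it is exactly twice (Theorem 2). In a range of designs that includes IK's empirical application, we obtain the exact minimax regret rule (Theorem 3). It is linear and non-randomized, even where the known optimal rules without selection randomize.

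Section 2 sets up the problem and presents the general result. Section 3 treats selection on significance and selection on direction. Section 4 concludes. All proofs are in Appendix A.

### 1.1 Related Literature

Without selection, exact minimax regret rules for this problem are due to Stoye (2012) for one study, and to Yata (2021) and Montiel Olea, Qiu and Stoye (2023) for several. Their arguments use the Gaussian likelihood, which selection destroys.

Work on publication bias mostly concerns estimation and inference. Hedges (1992) and Andrews and Kasy (2019) estimate the selection function. Copas and Jackson (2004) and Hu et al. (2025) bound the bias of a pooled estimate over classes of selection functions. Ma et al. (2024) derive minimax estimation rates for an i.i.d. sample under bounded non-random missingness. Frankel and Kasy (2022) and Kitagawa and Vu (in Vu, 2024) ask which publication rule best serves a policy maker. We take the publication rule as unknown and optimize the policy maker's response.

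Our construction starts from the robust test between two convex sets of distributions that is based on the pair closest in Hellinger distance (Le Cam, 1973; Birgé, 1984; Goldenshluger, Juditsky and Nemirovski, 2015). The use of a Hellinger modulus follows Donoho and Liu (1991). That theory does not by itself bound regret. The set of distributions with an effect above a given level is not convex, and the optimal score need not be monotone. Moreover, a single rule must have an error probability that decays as the effect grows. Lemma 1 resolves these difficulties by using the lattice structure of the ratio bounds. In Lemma 2 we condition on absolute values, as in Efron (1969), and use the ordering of binary symmetric channels (Richardson and Urbanke, 2008, Chapter 4).

## 2 Minimax regret under selective publication

### 2.1 Setting

Let $\tau_0$ be the effect in the target population and $\tau_k$ the effect in study $k=1,\dots,K$, all net of the cost of treatment. Study $k$ reports $\hat\tau_k$ and a known standard error $\sigma_k>0$. Write $Z_k=\hat\tau_k/\sigma_k$ and $\mu_k=\tau_k/\sigma_k$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\phi_\mu(z)=\phi(z-\mu)$.

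Before selection, $Z_k\sim\mathcal N(\mu_k,1)$. The result is published with probability proportional to $p_k(Z_k)$, and the planner learns nothing about unpublished results. The published statistics are independent, and $Z_k$ has density $f_{\mu_k,p_k}$, where
$$
f_{\mu,p}=\frac{p\,\phi_\mu}{\int p\,\phi_\mu}.
$$

**Assumption 1.** The vector $\boldsymbol\tau=(\tau_0,\dots,\tau_K)$ lies in $\mathcal T=\{\boldsymbol\tau:|\tau_k-\tau_l|\le C_{kl}\text{ for all }k,l\}$, where the constants $C_{kl}=C_{lk}\in[0,\infty)$ are known.

Let $b_k$ be the length of the shortest path from $0$ to $k$ when the edge lengths are $C_{kl}$. In the Lipschitz case $C_{kl}=C\|x_k-x_l\|$, with study characteristics $x_k$, this is $C\|x_k-x_0\|$. We use three properties of $\mathcal T$. First, $|\tau_k-\tau_0|\le b_k$ on $\mathcal T$. Second, $\mathcal T$ is symmetric and invariant to adding a common constant. Third, since $|b_k-b_l|\le C_{kl}$,
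$$
\boldsymbol\tau^h\equiv\big(h,(h-b_1)_+,\dots,(h-b_K)_+\big)\in\mathcal T\qquad\text{for all }h\ge0 .
$$
We write $\theta_k(h)=(h-b_k)_+/\sigma_k$.

**Assumption 2.** For each $k$ there is a known function $\Gamma_k:\mathbb R^2\to[1,\infty]$. The selection function $p_k$ lies in the class $\mathcal P_k$ of all bounded Borel functions $p\ge0$, not almost everywhere zero, such that
$$
p(z)\le\Gamma_k(z,z')\,p(z')\qquad\text{whenever }\Gamma_k(z,z')<\infty .
$$

We call $\mathcal P_k$ *bounded* if, for some $n<\infty$, all its members satisfy $\sup p\le n\inf p$. The classes may differ across studies. For instance, a study whose publication was guaranteed in advance has $\Gamma_k\equiv1$.

**Example 1 (Two-sided significance).** Set $\Gamma(z,z')=1$ if $|z|\le|z'|$, and $\Gamma(z,z')=\infty$ otherwise. This gives the class $\mathcal S$ of all $p$ that are even and nondecreasing in $|z|$. It contains $\mathbf 1\{|z|\ge c\}$ for every $c$.

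**Example 2 (Known cutoffs).** Partition the line into finitely many intervals of positive length. Set $\Gamma=1$ within intervals and $\Gamma=\infty$ across them. This is the step-function model of Hedges (1992), with unrestricted and possibly asymmetric heights.

**Example 3 (Preference for positive results).** Set $\Gamma(z,z')=1$ if $z\le z'$, and $\Gamma(z,z')=e^\gamma$ otherwise. Then $p$ is nondecreasing and varies by a factor of at most $e^\gamma$.

### 2.2 Welfare and regret

A treatment rule $\delta:\mathbb R^K\to[0,1]$ gives the probability of adopting the policy. With $\boldsymbol p=(p_1,\dots,p_K)$, its regret is
$$
R(\boldsymbol\tau,\boldsymbol p,\delta)=\tau_0\big(\mathbf 1\{\tau_0\ge0\}-E_{\boldsymbol\tau,\boldsymbol p}[\delta]\big).
$$
This equals $|\tau_0|$ times the probability of choosing the inferior action, which we call the error probability. The minimax regret is
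$$
R^*=\inf_\delta\ \sup_{\boldsymbol\tau\in\mathcal T}\ \sup_{\boldsymbol p\in\mathcal P_1\times\dots\times\mathcal P_K}R(\boldsymbol\tau,\boldsymbol p,\delta),
$$
where the infimum is over all measurable rules. We write $R_0$ for the minimax regret when every $p_k$ is known to be constant. Constants belong to every $\mathcal P_k$, so $R_0\le R^*$.

### 2.3 The minimax regret and a score aggregation rule

For $\theta\ge0$, define
$$
B_k(\theta)=-\log\sup_{p,p'\in\mathcal P_k}\int\sqrt{f_{\theta,p}\,f_{-\theta,p'}} .
$$
This measures how well study $k$ distinguishes the standardized effect $\theta$ from $-\theta$ under the least favorable selection. We have $0\le B_k(\theta)\le\theta^2/2$, and the upper value is the one without selection. Let
$$
J(h)=\sum_{k=1}^KB_k\big(\theta_k(h)\big),\qquad H=\inf\{h>0:J(h)\ge1/e\},
$$
with $\inf\emptyset=\infty$. Note that $H>0$.

Suppose that $\mathcal P_k$ is bounded and $\theta>0$. Let $(p^+,p^-)$ solve the concave program
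$$
\max_{p,p'}\int\sqrt{pp'}\,\phi\qquad\text{subject to}\qquad\int p\,\phi_\theta=\int p'\phi_{-\theta}=1,\tag{1}
$$
where $p$ and $p'$ range over the closure of $\mathcal P_k$ in $L^2(\phi)$. Lemma 1 shows that a solution exists. Define the score
$$
\psi_{k,\theta}(z)=\theta z-\frac12\log\frac{p^-(z)}{p^+(z)},
$$
and the *score aggregation rule*
$$
\hat\delta_h=\mathbf 1\Big\{\sum_{k:\,b_k<h}\psi_{k,\theta_k(h)}(Z_k)\ge0\Big\}.
$$
The linear parts of the scores give $\hat\tau_k$ the triangular weight $(h-b_k)_+/\sigma_k^2$. The logarithmic parts are bounded corrections for selection.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$
H/7.2\ \le\ R^*\ \le\ H .
$$
*If every $\mathcal P_k$ is bounded and $J(h)\ge1/e$, then $\hat\delta_h$ has maximum regret at most $h$. For such $h$ sufficiently close to $H$, this is at most $7.2R^*$.*

To use the rule, the planner solves (1) for each study, increases $h$ until $J(h)$ reaches $1/e$, and adopts the policy if the scores have a nonnegative sum. The bandwidth $h$ is itself her regret guarantee. She does not estimate any selection function. For unbounded classes, the proof obtains the same guarantee from a limit of such rules, which may be randomized.

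**Remark 1.** The proof bounds a moment generating function of each score uniformly over $\mathcal P_k$. By iterated expectations, the guarantee for $\hat\delta_h$ therefore continues to hold when $p_k$ depends on the earlier published results $Z_1,\dots,Z_{k-1}$.

**Remark 2.** If all studies are known to share one selection function, our upper bounds remain valid. The lower bound of Theorem 1 need not, because it chooses $p_k$ separately for each study. The lower bounds in Theorems 2(i) and 3 below use a common function, so those results hold under either specification.

## 3 Extensions and discussion

### 3.1 Comparison with the minimax regret without selection

In this subsection and the next, $\mathcal P_k=\mathcal S$ for all $k$. Define
$$
I(h)=\Big(\sum_k\theta_k(h)^2\Big)^{1/2},\qquad s(h)=\Big(\sum_{k:\,b_k\le h}\sigma_k^{-2}\Big)^{-1/2},\qquad b=\min_kb_k,\qquad s=s(b).
$$
Thus $b$ is the bias bound of the nearest study, and $s$ is its standard error, pooled if several studies are nearest. We use two families of linear rules:
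$$
\delta^{\rm tri}_h=\mathbf 1\Big\{\sum_k\frac{(h-b_k)_+}{\sigma_k^2}\hat\tau_k\ge0\Big\}\quad(h>b),\qquad
\delta^{\rm pool}_h=\mathbf 1\Big\{\sum_{k:\,b_k\le h}\frac{\hat\tau_k}{\sigma_k^2}\ge0\Big\}\quad(h\ge b).
$$

As in IK, let $\eta(a)=\max_{t\ge0}t\,\Phi(a-t)$, and put $\eta_0=\eta(0)\approx0.170$. IK show, in the proofs of their Lemma 2 and Theorem 5, that $\eta$ is convex on $[0,\infty)$, that $0<\eta'<1$, and that $\eta(\sqrt{\pi/2})=\sqrt{\pi/2}/2$. Hence $\eta$ has a unique fixed point $a_0\approx0.23$, and $\eta(a)\le a$ exactly when $a\ge a_0$.

**Theorem 2.** *Suppose that Assumption 1 holds and $\mathcal P_k=\mathcal S$ for all $k$.*

*(i) We have $R_0\le R^*\le2R_0$. Moreover, $R^*=2R_0$ if and only if $b/s\ge\sqrt{\pi/2}$.*

*(ii) Let $h_0$ solve $I(h_0)=\eta_0$. The maximum regret of $\delta^{\rm tri}_{h_0}$ is at most $h_0$, and*
$$
h_0\le\kappa R_0,\qquad\kappa=1/\Phi(-\eta_0)\approx2.31 .
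$$
*Within IK's class of rules $\mathbf 1\{\sum_kw_k\hat\tau_k\ge0\}$ with $\sum_kw_k=1$, no constant smaller than $\kappa$ can be guaranteed in all designs.*

The factor 2 is guaranteed by a lottery over at most two linear rules (Lemma 5).

The intuition is as follows. Given $|Z_k|$, symmetric selection does not change the distribution of the sign of $Z_k$. It only makes $|Z_k|$ larger, and the sign of a larger statistic is more reliable. The danger comes from studies whose true effect has the opposite sign to $\tau_0$, because selection amplifies them too. Among studies with $b_k\le h$, this can happen only when $|\tau_0|\le h$, and then at most $h$ is at stake.

**Theorem 3.** *In the setting of Theorem 2, suppose that $b/s\ge a_0$, or that $b_1=\dots=b_K$. Then $\delta^{\rm pool}_b$ is minimax among all rules, and*
$$
R^*=\max\{b,\ s\,\eta(b/s)\}.
$$
*In particular, $R^*=b$ whenever $b/s\ge a_0$.*

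Without selection, IK's restriction to non-randomized linear rules is costly when $b/s>\sqrt{\pi/2}$ (Montiel Olea, Qiu and Stoye, 2023, Proposition 1). Theorem 3 shows that this cost disappears once the planner guards against selection on significance. If the bias bounds are equal and $b/s\le a_0$, then $R^*=R_0$, so selection costs nothing.

In IK's application to labor market programs, the bias bound of the nearest study is between 0.400 and 1.224 standard errors in all six reported specifications (their Table 6). Each of these designs satisfies the condition of Theorem 3.

**Remark 3.** The class $\mathcal S$ measures significance relative to the planner's break-even point. If journals test for a zero gross effect and treatment costs $c_0\ne0$, the class is shifted. Theorem 1 covers the shifted class, but Theorems 2 and 3 do not. Ignoring the cost changes the loss in any state by at most $|c_0|$, so Theorem 2 still gives $R^*\le2R_0+|c_0|$.

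### 3.2 Comparison with estimation and meta-regression

IK's Theorem 3 shows that the maximum regret of a linear rule is equivalent, up to constants, to the maximum root mean squared error of the corresponding estimator. They also consider the meta-regression space, which for a scalar covariate is
$$
\mathcal T_{\rm meta}=\{\boldsymbol\tau:\tau_k=\beta_0+\beta x_k\text{ for all }k,\ \beta_0\in\mathbb R,\ |\beta|\le C\}.
$$
Selection breaks the equivalence and removes the advantage of the linear specification.

**Theorem 4.** *Suppose that $\mathcal P_k=\mathcal S$ for all $k$.*

*(i) Under Assumption 1, every estimator of $\tau_0$ has infinite maximum mean squared error.*

*(ii) Let $R^*_{\rm meta}$ be the minimax regret under selection on $\mathcal T_{\rm meta}$. Let $R_0$ be the minimax regret without selection on the Lipschitz space with $C_{kl}=C|x_k-x_l|$. Then $R_0/2\le R^*_{\rm meta}\le2R_0$.*

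For example, take $\sigma_k=1$, equally spaced $x_k$ on $[0,1]$, and fixed $x_0\in[0,1]$ and $C>0$. Without selection, the least squares rule has maximum regret of order $K^{-1/2}$ on $\mathcal T_{\rm meta}$. In this design $h_0$ is of order $K^{-1/3}$. By Theorems 2 and 4, so is the best attainable regret under selection.

Theorem 4 and the lower bound $R^*\ge b$ in Theorem 3 use arbitrarily strict significance thresholds. A planner who rules these out can add that restriction to $\Gamma_k$ and apply Theorem 1.

### 3.3 Selection on direction

When selection may favor one sign, its cost depends on whether the planner knows where the publication probability can change.

**Corollary 1.** *Suppose that Assumption 1 holds.*

*(i) If every $\mathcal P_k$ is the class of Example 2 for a common partition, then $R^*\le AR_0$, where $A$ depends only on the partition.*

*(ii) Suppose that every $\mathcal P_k$ is the class of Example 3 with a fixed $\gamma\in(0,\infty)$, and that $b_k=0$ and $\sigma_k=1$ for all $k$. Then $H\sim\gamma/\sqrt{32\log K}$ as $K\to\infty$, whereas $R_0=\eta_0/\sqrt K$.*

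Selection of any strength at known cutoffs thus costs a constant factor. Even a mild preference for positive results, if its shape is unknown, makes the regret decline only logarithmically. Ma et al. (2024) find the same order $(\log K)^{-1/2}$ for estimation under bounded, non-monotone selection.

## 4 Conclusion

For any system of ratio bounds on publication probabilities, the minimax regret of evidence aggregation is determined up to a universal constant by a sum of study-level quantities. For selection on two-sided significance, the largest possible cost is exactly a factor of two, and the exact minimax rule is available in a wide range of designs.

Three questions remain. We do not know the best constant in Theorem 1. We have not found the exact minimax rule for $\mathcal S$ when $b/s<a_0$ and the bias bounds differ. Finally, a selection function known to be common to all studies can be partly learned from the data, and we have not quantified the resulting gain in general.

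## Appendix A: Proofs and Lemmas

We write $E_{\mu,p}$ for expectation under $f_{\mu,p}$. We repeatedly use the two-point bound. If two states have $\tau_0=h$ and $\tau_0=-h$, and their data distributions are at total variation distance $d$, then every rule has regret at least $h(1-d)/2$ in one of them.

**Lemma 1.** *Let $\mathcal P$ be a bounded class as in Assumption 2, and let $\theta>0$. Then (1) has a solution. Its score $\psi$ satisfies, for every $p\in\mathcal P$ and $\lambda\ge1$,*
$$
E_{\mu,p}\,e^{-\lambda\psi(Z)}\le e^{-\lambda B(\theta)}\ \text{ if }\mu\ge\lambda\theta,\qquad
E_{\mu,p}\,e^{\lambda\psi(Z)}\le e^{-\lambda B(\theta)}\ \text{ if }\mu\le-\lambda\theta .
$$

*Proof.* **Step 1: existence.** The inequalities that define $\mathcal P$ are preserved by sums, positive multiples, pointwise maxima and pointwise minima. These operations are continuous in $L^2(\phi)$, so the closure $\bar{\mathcal P}$ is also closed under them. Passing to almost everywhere convergent subsequences shows that $\operatorname{ess\,sup}p\le n\operatorname{ess\,inf}p$ on $\bar{\mathcal P}$.

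Let $\mathcal Q^\pm=\{p\in\bar{\mathcal P}:\int p\,\phi_{\pm\theta}=1\}$. Members of these sets satisfy $1/n\le p\le n$ almost everywhere. The sets are convex, and they are closed because $\phi_{\pm\theta}/\phi\in L^2(\phi)$. Hence they are weakly compact. On $\mathcal Q^+\times\mathcal Q^-$,
$$
\int\sqrt{f_{\theta,p}f_{-\theta,p'}}=e^{-\theta^2/2}\int\sqrt{pp'}\,\phi .
$$
This functional is concave and norm continuous, hence weakly upper semicontinuous. It therefore attains a maximum $\rho>0$ at some $(p^+,p^-)$. The normalized members of $\mathcal P$ are dense in $\mathcal Q^\pm$, so $\rho=e^{-B(\theta)}$.

Put $v=\frac12\log(p^-/p^+)$, which is bounded. Then
$$
\psi(z)=\theta z-v(z)=\tfrac12\log\big(f_{\theta,p^+}(z)/f_{-\theta,p^-}(z)\big).
$$

**Step 2: the first-order condition.** For $p\in\mathcal Q^+$, replace $p^+$ by $(1-u)p^++up$ in the objective and differentiate at $u=0$. This gives $\int p\,\phi_\theta e^{-\psi}\le\int p^+\phi_\theta e^{-\psi}=\rho$. Define $w=(\rho-e^{-\psi})\phi_\theta$, which is integrable. By homogeneity,
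$$
\int wp\ge0\quad\text{for all }p\in\bar{\mathcal P},\qquad\int wp^+=0.\tag{A.1}
$$

**Step 3: the lattice argument.** Fix $p\in\mathcal P$. For $t,m>0$,
$$
\min\big\{p+mtp^+,\ m\max(p^-,tp^+)\big\}=mtp^++\min\big\{p,\ m(p^--tp^+)_+\big\}.
$$
The left side belongs to $\bar{\mathcal P}$. By (A.1), $\int w\min\{p,m(p^--tp^+)_+\}\ge0$. Letting $m\to\infty$, dominated convergence gives $\int wp\,\mathbf 1\{e^{2v}>t\}\ge0$ for every $t>0$. For $\alpha>0$ we have $e^{\alpha v}=\int_0^\infty\mathbf 1\{e^{2v}>u^{2/\alpha}\}\,du$. Fubini's theorem, together with (A.1) for $\alpha=0$, gives $\int wp\,e^{\alpha v}\ge0$ for all $\alpha\ge0$.

Next, $w$ has the sign of $e^\psi-1/\rho$. Hence $we^{\beta\psi}\ge\rho^{-\beta}w$ pointwise for every $\beta\ge0$. It follows that
$$
\int wp\,e^{\alpha v+\beta\psi}\ge0\qquad\text{for all }\alpha,\beta\ge0.\tag{A.2}
$$

**Step 4: conclusion.** Let $\mu\ge\lambda\theta$, and put $M(u)=E_{\mu,p}\,e^{-u\psi(Z)}$, which is finite for all $u$. Since $\theta z=\psi+v$,
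$$
\phi_\mu e^{-(\lambda-1)\psi}\ \propto\ \phi_\theta\,e^{\alpha v+\beta\psi},\qquad\alpha=\frac\mu\theta-1\ge0,\quad\beta=\frac\mu\theta-\lambda\ge0 .
$$
Thus (A.2) says that $M(\lambda)\le\rho M(\lambda-1)$. The function $\log M$ is convex and vanishes at zero. Its slope over $[0,\lambda]$ is therefore at most its slope over $[\lambda-1,\lambda]$:
$$
\lambda^{-1}\log M(\lambda)\le\log M(\lambda)-\log M(\lambda-1)\le\log\rho .
$$
This is the first inequality. The second follows by applying the first to the reflected class $\{z\mapsto p(-z):p\in\mathcal P\}$. For that class, the reflections of $(p^-,p^+)$ solve (1) and give the score $-\psi(-z)$. ∎

**Proof of Theorem 1.** *Lower bound.* Let $0<h<H$, so that $J(h)<1/e$. We can then choose $p_k,p_k'\in\mathcal P_k$ with
$$
\prod_k\int\sqrt{f_{\theta_k(h),p_k}\,f_{-\theta_k(h),p'_k}}\ \ge\ e^{-1/e}.
$$
The left side is the Hellinger affinity of the data distributions in the states $(\boldsymbol\tau^h,\boldsymbol p)$ and $(-\boldsymbol\tau^h,\boldsymbol p')$. Two distributions with affinity $\rho$ are at total variation distance at most $\sqrt{1-\rho^2}$. The two-point bound gives
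$$
R^*\ge\frac h2\Big(1-\sqrt{1-e^{-2/e}}\Big)\ge\frac h{7.19}.
$$
Letting $h\uparrow H$ yields $R^*\ge H/7.19$, including when $H=\infty$.

*Upper bound for bounded classes.* Let $J(h)\ge1/e$, and let $S$ be the sum of scores in $\hat\delta_h$. If $|\tau_0|\le h$, the regret is at most $h$. Suppose that $\tau_0=\lambda h$ with $\lambda\ge1$. Every study with $b_k<h$ has $\mu_k\ge(\lambda h-b_k)/\sigma_k\ge\lambda\theta_k(h)$. The other studies contribute $B_k(0)=0$ to $J(h)$. By Markov's inequality, independence and Lemma 1,
$$
P(S\le0)\le Ee^{-\lambda S}\le e^{-\lambda J(h)}\le e^{-\lambda/e}\le1/\lambda .
$$
The regret is therefore at most $h$. The case $\tau_0=-\lambda h$ follows in the same way from the second inequality of Lemma 1.

For a bounded class, $f_{\mu,p}\le n\phi_\mu$, so $B_k(\theta)\ge\theta^2/2-\log n$ and $H<\infty$. Any $h\le(7.2/7.19)H$ with $J(h)\ge1/e$ satisfies $h\le7.2R^*$.

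*Upper bound for general classes.* Let $J(h)\ge1/e$. Let $\mathcal P_k^n\subset\mathcal P_k$ be the bounded class defined by $\min(\Gamma_k,n)$. Shrinking the classes can only increase $J(h)$. Hence there is a rule $\delta_n$ whose regret is at most $h$ whenever $p_k\in\mathcal P^n_k$ for all $k$. A subsequence of $(\delta_n)$ converges weak-$*$ in $L^\infty(\mathbb R^K)$ to a rule $\delta$ with values in $[0,1]$.

Fix $\boldsymbol\tau\in\mathcal T$, $p_k\in\mathcal P_k$ and $\epsilon>0$. For large $n$ we have $p_k+\epsilon\in\mathcal P_k^n$ for all $k$. Weak-$*$ convergence then gives $R(\boldsymbol\tau,\boldsymbol p+\epsilon,\delta)\le h$. As $\epsilon\downarrow0$, the densities converge in $L^1$, so $R(\boldsymbol\tau,\boldsymbol p,\delta)\le h$. Taking the infimum over $h$ gives $R^*\le H$. ∎

**Lemma 2.** *Let $Z_k\sim f_{\mu_k,p_k}$ be independent, with $p_k\in\mathcal S$. Let $\boldsymbol\theta\ne0$ have nonnegative entries, and suppose that $\mu_k\ge\theta_k$ whenever $\theta_k>0$. Then*
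$$
P\Big(\sum_k\theta_kZ_k\le0\Big)\le\Phi(-\|\boldsymbol\theta\|).
$$

*Proof.* Discard the indices with $\theta_k=0$. Let $Y_k=|Z_k|$. Because $p_k$ is even, the signs of the $Z_k$ are independent given $\boldsymbol Y$, and the log odds of a positive sign are $2\mu_kY_k$. Lowering these log odds to $2a_k$, where $a_k=\theta_kY_k$, can only increase the conditional probability of the event.

For $\boldsymbol\varepsilon$ with entries $\pm1$, let $P_{\boldsymbol a}(\boldsymbol\varepsilon)=\prod_ke^{a_k\varepsilon_k}/(2\cosh a_k)$. Almost surely $\sum_ka_k\varepsilon_k\neq0$ for every $\boldsymbol\varepsilon$. The conditional probability is therefore at most
$$
\sum_{\boldsymbol\varepsilon:\ \sum_ka_k\varepsilon_k<0}P_{\boldsymbol a}(\boldsymbol\varepsilon)=\frac12\sum_{\boldsymbol\varepsilon}\min\{P_{\boldsymbol a}(\boldsymbol\varepsilon),P_{\boldsymbol a}(-\boldsymbol\varepsilon)\}.
$$
Call the right side $G(\boldsymbol a)$. As a function of $q_k=e^{a_k}/(2\cosh a_k)$, it is a sum of minima of affine functions, so it is concave. It is also invariant under $q_k\mapsto1-q_k$. Hence $G$ is nonincreasing in each $a_k\ge0$.

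The density of $Y_k$ is proportional to $p_k(y)\cosh(\mu_ky)\phi(y)$. Its ratio to $\cosh(\theta_ky)\phi(y)$ is nondecreasing on $y\ge0$. Thus $Y_k$ is stochastically at least as large as $|\mathcal N(\theta_k,1)|$. By independence, $EG(\boldsymbol a)$ is at most its value when $\mu_k=\theta_k$ and $p_k\equiv1$ for all $k$. In that case $G$ is the exact conditional probability of the event, so its mean is $\Phi(-\|\boldsymbol\theta\|)$. ∎

Suppose that every $p_k\in\mathcal S$ and that $\tau_0=t>h$. Apply Lemma 2 first with $\theta_k=(t/h)\theta_k(h)$, and then with $\theta_k=(t-h)\mathbf 1\{b_k\le h\}/\sigma_k$. This gives
$$
P(\delta_h^{\rm tri}\text{ errs})\le\Phi\Big(-\frac{t\,I(h)}h\Big),\qquad
P(\delta_h^{\rm pool}\text{ errs})\le\Phi\Big(-\frac{t-h}{s(h)}\Big).\tag{A.3}
$$
By symmetry, the same bounds hold when $\tau_0=-t$.

**Lemma 3.** *Let $p^c(z)=\mathbf 1\{|z|\ge c\}$, and let $\mu\mu'>0$. As $c\to\infty$, the total variation distance between $f_{\mu,p^c}$ and $f_{\mu',p^c}$ tends to zero. Under $f_{\mu,p^c}$, the probability that $Z$ has the sign of $\mu$ tends to one.*

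*Proof.* By symmetry, take $\mu,\mu'>0$. Since $\phi_\mu(-z)=e^{-2\mu z}\phi_\mu(z)$, we have $P(Z<0)\le e^{-2\mu c}$. Given $Z>0$, the variable $c(Z-c)$ has density proportional to $\exp\{-y+\mu y/c-y^2/(2c^2)\}$ on $y\ge0$. By dominated convergence, this density tends to $e^{-y}$ in $L^1$. The same holds for $\mu'$. ∎

The next lemma restates the known solution without selection (Yata, 2021; Montiel Olea, Qiu and Stoye, 2023, Proposition 1). We include a proof in our notation.

**Lemma 4.** *We have $R_0=\max_{t\ge0}t\,\Phi(-I(t))\ge b/2$, with equality if and only if $b/s\ge\sqrt{\pi/2}$.*

*Proof.* Let $L(t)=t\,\Phi(-I(t))$. The two-point bound at $\pm\boldsymbol\tau^t$ gives $R_0\ge L(t)$. On $[0,b]$ we have $L(t)=t/2$.

Suppose that $b/s\ge\sqrt{\pi/2}$. Add independent Gaussian noise to the pooled nearest estimate, so that its standard deviation becomes $s'=b/\sqrt{\pi/2}$. Following its sign has regret at most $s'\eta(b/s')=b/2$.

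Otherwise, the right derivative of $L$ at $b$ is $1/2-\phi(0)b/s>0$. So $L$ has a maximizer $t^*>b$, with $L(t^*)>b/2$ and $L'(t^*)=0$. Put $u_k=\theta_k(t^*)/I(t^*)$ and $\ell(t)=\sum_ku_k(t-b_k)/\sigma_k$. Without selection, the regret of $\delta_{t^*}^{\rm tri}$ at $|\tau_0|=t$ is at most $t\,\Phi(-\ell(t))$. The line $\ell$ is tangent to $I$ at $t^*$. Hence the log-concave function $t\,\Phi(-\ell(t))$ is stationary at $t^*$, and its maximum is $L(t^*)$. ∎

**Proof of Theorem 3.** By (A.3), the maximum regret of $\delta_b^{\rm pool}$ is at most $\max\{b,s\,\eta(b/s)\}$.

We next show that $R^*\ge b$ in every design. Let $\delta$ have maximum regret $r<\infty$, and let $0<\epsilon<b$ and $M>0$. The set $\mathcal T$ contains both
$$
\boldsymbol\tau=(b-\epsilon,-\epsilon,\dots,-\epsilon)\qquad\text{and}\qquad\boldsymbol\tau'=(-M,\dots,-M).
$$
Give every study the selection function $p^c$. At $\boldsymbol\tau'$ we must have $E\delta\le r/M$. By Lemma 3, $E\delta\le r/M+o(1)$ at $\boldsymbol\tau$ as $c\to\infty$. Hence $r\ge(b-\epsilon)(1-r/M)$. Letting $M\to\infty$ and $\epsilon\downarrow0$ gives $r\ge b$.

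If $b/s\ge a_0$, then $s\,\eta(b/s)\le b$, and the two bounds agree. Suppose instead that $b/s<a_0$ and that all $b_k$ equal $b$. Then $s\,\eta(b/s)>b$, so $t\,\Phi(-(t-b)/s)$ attains its maximum $s\,\eta(b/s)$ at some $t>b$. At that point $I(t)=(t-b)/s$. Lemma 4 gives $R^*\ge R_0\ge s\,\eta(b/s)$. ∎

**Lemma 5.** *Suppose that $\mathcal P_k=\mathcal S$ for all $k$. Let $r>b$ satisfy $\omega\equiv I(r)/(2\eta_0)\le1$, and put $h=r/(1-\omega/2)$. If $h/s(h)\ge2a_0$, then the rule $\omega\,\delta_r^{\rm tri}+(1-\omega)\,\delta_h^{\rm pool}$ has maximum regret at most $r$.*

*Proof.* Choose units so that $r=2$, and let $t=|\tau_0|$. If $t\le2$, the regret is at most 2. If $2<t\le h$, then $\delta_2^{\rm tri}$ errs with probability at most $1/2$, by (A.3). The regret is then at most $h(1-\omega/2)=2$.

Let $t>h$, and put $x=t/h$. By (A.3), the first component contributes at most
$$
\omega t\,\Phi\big(-tI(2)/2\big)\le\min\big\{\omega t/2,\ 2\omega\eta_0/I(2)\big\}=\min\{\omega t/2,\,1\}\equiv m .
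$$
The second component errs with probability at most $q=\Phi(-2a_0(x-1))$. Also, $(1-\omega)t=2x-\omega t/2\le2x-m$. The regret is therefore at most
$$
m+(2x-m)q\le1+(2x-1)q .
$$
With $y=a_0(2x-1)$, we have $(2x-1)q=y\,\Phi(a_0-y)/a_0\le\eta(a_0)/a_0=1$. ∎

**Proof of Theorem 2.** *Part (ii).* By (A.3), the regret of $\delta^{\rm tri}_{h_0}$ at $|\tau_0|=t>h_0$ is at most $t\,\Phi(-t\eta_0/h_0)\le h_0$. It is also at most $h_0$ when $t\le h_0$. Lemma 4 gives $h_0\Phi(-\eta_0)\le R_0$.

For sharpness, take $K=2$, $\sigma_1=1$, $C_{01}=0$ and $C_{02}=C_{12}=\eta_0$. Every rule in IK's class has maximum regret at least $\eta_0$:

- If $w_2=0$, this holds already without selection.
- If $w_2>0$, take $\boldsymbol\tau=(\eta_0-\epsilon,\eta_0-\epsilon,-\epsilon)$, $p_1\equiv1$ and $p_2=p^c$. By Lemma 3, the rule rejects the policy with probability tending to one as $c\to\infty$. Then let $\epsilon\downarrow0$.
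- If $w_2<0$, the same argument applies at $\boldsymbol\tau=(\eta_0,\eta_0,\eta_0)$.

In this design $I(t)^2=t^2+(t-\eta_0)_+^2/\sigma_2^2$, and $t\,\Phi(-t)$ increases on $[0,\eta_0]$. Lemma 4 therefore gives $R_0\to\eta_0\Phi(-\eta_0)=\eta_0/\kappa$ as $\sigma_2\downarrow0$.

*Part (i).* If $b/s\ge\sqrt{\pi/2}$, Theorem 3 and Lemma 4 give $R^*=b=2R_0$. Suppose that $b/s<\sqrt{\pi/2}$, and choose units so that $R_0=1$. We show that $R^*<2$. By Lemma 4, $b<2$. If $I(2)>\eta_0$, then $R^*\le h_0<2$. So assume that $0<I(2)\le\eta_0$.

For $r\in(b,2]$, define $\omega_r\in(0,1/2]$ and $h_r$ as in Lemma 5. Since
$$
(h_r-b_k)_+\le(r-b_k)_++(h_r-r)\mathbf 1\{b_k\le h_r\},
$$
the triangle inequality gives $I(h_r)\le I(r)+(h_r-r)/s(h_r)$. Using $h_r-r=h_r\omega_r/2$, we obtain
$$
\frac{h_r}{s(h_r)}\ \ge\ \frac{2I(h_r)}{\omega_r}-4\eta_0\ \equiv\ g(r).
$$
The function $g$ is continuous on $(b,2]$. At $r=2$, Lemma 4 gives
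$$
\frac12-\frac{\omega_2}4=\frac1{h_2}\ge\Phi(-I(h_2))\ge\frac12-\frac{I(h_2)}{\sqrt{2\pi}} .
$$
Since $\eta_0<0.171$, it follows that $g(2)\ge\sqrt{\pi/2}-4\eta_0>0.56$.

Convexity of $\eta$ between $0$ and $\sqrt{\pi/2}$ gives $\eta(0.28)<0.273$, so $a_0<0.28$. Hence $g(r)>2a_0$ for some $r<2$, and Lemma 5 yields $R^*\le r<2$. ∎

**Proof of Theorem 4.** *Part (i).* Consider the constant vectors with entries $1$ and $M>1$, and give every study the selection function $p^c$. Let $d$ be the total variation distance between the two data distributions. For any estimator, the two mean squared errors sum to at least $(M-1)^2(1-d)/2$. By Lemma 3, $d\to0$ as $c\to\infty$. Now let $M\to\infty$.

*Part (ii).* The Lipschitz space contains $\mathcal T_{\rm meta}$, so the upper bound follows from Theorem 2. For the lower bound, fix $h>0$ and consider the two states $\tau_k^\pm=\pm h+C(x_k-x_0)$ in $\mathcal T_{\rm meta}$. If $b_k>h$, then $\tau_k^+\tau_k^->0$. Give these studies the selection function $p^c$, and leave the others unselected.

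By Lemma 3, the total variation distance between the two states tends, as $c\to\infty$, to that of the unselected studies. This is $1-2\Phi(-h/s(h))$, where $s(h)=\infty$ if $h<b$. Since $h/s(h)\le I(2h)$, the two-point bound and Lemma 4 give
$$
R^*_{\rm meta}\ge\sup_{h>0}h\,\Phi(-I(2h))=R_0/2 .\qquad∎
$$

**Proof of Corollary 1.** *Part (i).* Let $D_j$ be the intervals, and let $N\sim\mathcal N(0,1)$. Put
$$
\Lambda_j(\theta)=\log E[e^{\theta N}\mid N\in D_j],\qquad G_j(\theta)=\tfrac12\{\Lambda_j(\theta)+\Lambda_j(-\theta)\}.
$$
Conditional on $D_j$, the densities $f_{\theta,p}$ and $f_{-\theta,p'}$ do not depend on $p$ or $p'$, and their affinity is $e^{-G_j(\theta)}$. Applying the Cauchy–Schwarz inequality to the interval probabilities gives $B_k\ge\min_jG_j$.

Each $G_j$ is even and smooth, with $G_j(0)=0$ and $G_j''>0$. So there is a $c>0$, depending only on the partition, such that $G_j(\theta)\ge c\theta^2$ on $[0,1]$ for all $j$. By convexity, $G_j(\theta')\ge\lambda c\theta^2$ whenever $\theta\in[0,1]$, $\lambda\ge1$ and $\theta'\ge\lambda\theta$.

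Let $h_1$ solve $I(h_1)=1$. Then $\theta_k(h_1)\le1$ and $\theta_k(\lambda h_1)\ge\lambda\theta_k(h_1)$, so $J(\lambda h_1)\ge\lambda c$ for all $\lambda\ge1$. Theorem 1 and Lemma 4 give
$$
R^*\le\max\{1,(ec)^{-1}\}\,h_1\le\max\{1,(ec)^{-1}\}\,R_0/\Phi(-1).
$$

*Part (ii).* Write $B$ for the common function $B_k$, and put $u=\gamma/(4\theta)$. Take $p\equiv1$ and $p'(z)=\exp\{2\theta\max(-u,\min(z,u))\}$, both of which belong to the class. The densities $f_{\theta,p}$ and $f_{-\theta,p'}$ are proportional on $[-u,u]$. Each puts mass at most $2e^\gamma\Phi(\theta-u)$ outside this interval. Hence
$$
e^{-B(\theta)}\ge1-2e^\gamma\Phi(\theta-u).\tag{A.4}
$$

Conversely, fix $\epsilon>0$, and let $f=f_{\theta,p}$ and $g=f_{-\theta,p'}$ for any $p,p'$ in the class. For $z>(1+\epsilon)u$,
$$
\frac{f(z)}{f(-z)}\ge e^{(1+\epsilon)\gamma/2},\qquad\frac{g(z)}{g(-z)}\le e^{(1-\epsilon)\gamma/2}.
$$
Thus $|\log(f/g)|\ge\epsilon\gamma/2$ at $z$ or at $-z$. At both points, both densities are at least $e^{-\gamma}\phi(z+\theta)$. Since $-\log\int\sqrt{fg}\ge\frac12\int(\sqrt f-\sqrt g)^2$, we obtain
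$$
B(\theta)\ge\tfrac12e^{-\gamma}\big(e^{\epsilon\gamma/4}-1\big)^2\,\Phi\big(-(1+\epsilon)u-\theta\big).\tag{A.5}
$$

Because $\epsilon$ is arbitrary, (A.4) and (A.5) give $-\log B(\theta)\sim u^2/2=\gamma^2/(32\theta^2)$ as $\theta\downarrow0$. Since $J(h)=KB(h)$, it follows that $H\sim\gamma/\sqrt{32\log K}$. The value of $R_0$ follows from Lemma 4. ∎
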